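\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mycor}[mythm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Minimax estimation of the $s$-th derivative of a compactly supported density by tilted kernel estimators with few bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a tilted kernel estimator, that is, a convex combination of nonnegative kernels centred at the observations, can estimate the $s$-th derivative of a density as well as nonlinear wavelet estimators do. The density is supported in $[0,1]$ and may have arbitrary zeros. The kernel is smooth and rapidly decreasing. We show that finitely many deterministic bandwidths give the minimax rate in $L_q$ on every Besov ball $B^r_{p,\infty}$ with $1\le p,q\le\infty$, $r>1/p$ and $r>s+(1/p-1/q)_+$. For $q=2$ they also give the minimax constant. For $s\ge2$, $\log_2 s+O(1)$ bandwidths suffice. For a class of kernels that includes the Gaussian, fewer than $\log_2 s$ bandwidths lose a power of $n$ when $r$ is large, and the best rate exponent available with $m$ bandwidths is $s^{-1/m}$ up to a factor of three.
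\end{abstract}

\section{Tilted kernel estimators with several bandwidths}

\subsection{Settings and assumptions}

Let $X_1,\ldots,X_n$ be independent with density $f$. Let $K$ be a probability density of mean zero in the Schwartz class, such as the Gaussian or any smooth, symmetric, compactly supported density, and write $K_h(x)=h^{-1}K(x/h)$. We study the estimators
\begin{equation}\label{est}
\hat f_n(x)=\sum_{i=1}^n p_{i,n}K_{h_i}(x-X_i),\qquad p_{i,n}\ge0,\quad \sum_{i=1}^n p_{i,n}=1,
\end{equation}
and estimate $f^{(s)}$, for an integer $s\ge0$, by $\hat f_n^{(s)}$. We say that $\hat f_n$ \textit{uses $m$ bandwidths} if the $h_i$ with $p_{i,n}>0$ take at most $m$ values. The case $m=1$ is the tilted estimator of \cite{DH}.

Let $\B=\B(r,p,R)$ be the set of densities supported in $[0,1]$ whose norm in the Besov space $B^r_{p,\infty}(\reals)$ is at most $R$. The radius $R$ is fixed and sufficiently large. The \textit{risk} of an estimator $\tilde f_n$ of $f^{(s)}$ is
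\[
\Risk(\tilde f_n,f)=\big(\Ex\|\tilde f_n-f^{(s)}\|_q^2\big)^{1/2},
\]
with the norm of $L_q(\reals)$. We write $\Risk_n$ for the minimax risk on $\B$ among all estimators. Our assumptions on the parameters are
\begin{equation}\label{range}
1\le p,q\le\infty,\qquad \sigma:=r-\frac1p>0,\qquad r':=r-\Big(\frac1p-\frac1q\Big)_+>s,
\end{equation}
and we put
\[
\alpha=\min\Big\{\frac{r-s}{2r+1},\ \frac{\sigma+1/q-s}{2\sigma+1}\Big\}.
\]
For $s=0$, \cite{DJKP} showed that $n^{-\alpha}$ is the rate of wavelet thresholding and the minimax rate, up to logarithms, and that linear estimators can be slower by a power of $n$.

\subsection{Selection of the bandwidths and the associated probability measures}

Our bandwidths do not depend on the data. Let $E\subset(0,1)$ be finite. We say that deterministic bandwidths $h_1,\ldots,h_n$ \textit{contain $E$} if, for each $e\in E$, at least $n/(3\log n)$ of them share a value $b_e\in[n^{-e},2n^{-e}]$. The corresponding observations form the \textit{group} of $e$. There are two natural examples, for large $n$:
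\begin{itemize}
\item the \textit{minimal scheme} assigns the values $n^{-e}$, $e\in E$, to the observations in rotation;
\item the \textit{dyadic scheme} assigns the values $2^{-j}$, $1\le j\le\log_2n$, in rotation, and contains every fixed $E$.
\end{itemize}

As in \cite{DH}, the weights are fitted to a pilot. Given any estimator $\tilde f_n\in L_q$ of $f^{(s)}$, we choose them to minimise
\begin{equation}\label{fit}
\|\hat f_n^{(s)}-\tilde f_n\|_q .
\end{equation}
This is a convex programme. In case of ties we take the weight vector of least Euclidean norm. Every $G$ of the form (\ref{est}) with the same bandwidths then satisfies
\begin{equation}\label{oracle}
\|\hat f_n^{(s)}-f^{(s)}\|_q\le c_q\|\tilde f_n-f^{(s)}\|_q+\|G^{(s)}-f^{(s)}\|_q ,
\end{equation}
where $c_2=1$ and $c_q=2$ for $q\ne2$. The bound with constant $2$ is the triangle inequality. For $q=2$ we use the fact that projection onto a closed convex set does not increase distances. The difficulty is to show that a good $G$ exists.

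\subsection{Convergence speed}

The starting point of this paper is the note \cite{Note}. It gives the pointwise rate $n^{-(r-s)/(2r+1)}$ for a tilted estimator and compares it with the rate of the nonlinear wavelet estimator of \cite{HP}. Its weights depend on $f$, and it assumes that $f$ is uniformly smooth and that the ratios $f^{(2j)}/f$ are bounded, which excludes zeros. Wavelet estimators need none of this.

Other known methods give up either the form (\ref{est}) or part of the range of smoothness. Locally chosen bandwidths reproduce the spatial adaptivity of wavelets \citep[in the white noise model]{LMS}, but with higher order kernels, which take negative values. \cite{TLR} obtain minimax rates on H\"older balls with convex weights at the observations; their kernel for general smoothness is signed, and their result for the Gaussian kernel concerns Lipschitz densities. A signed estimate can be corrected by truncation \citep{GHU}, but the result is in general not differentiable.

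We show, in Theorem \ref{main} and Corollary \ref{transfer}, that throughout the range (\ref{range}) there is a finite set $E$ for which
\begin{equation}\label{speed}
\Risk(\hat f_n^{(s)},f)\le c_q\,\Risk(\tilde f_n,f)+o(\Risk_n)\qquad\text{uniformly in } f\in\B ,
\end{equation}
whatever the pilot. For $s\ge2$ the set has at most $\log_2s+O(1)$ elements, with an absolute constant. Theorem \ref{lower} shows that $\log_2s$ are needed for large $r$, under a condition on $K$ that the Gaussian satisfies. Theorem \ref{trade} describes, under the same condition, what can be done with fewer.

The reason for the logarithm is as follows. Around a zero of order $k$, the sample has a gap of length about $n^{-1/(k+1)}$, and some kernel must be wide enough to bridge it. On the other hand, a kernel of width $b$ that reproduces the $k$-th derivative there lifts the zero by about $b^k$. Accuracy near $n^{-1/2}$ therefore calls for a bandwidth between $n^{-1/(k+1)}$ and $n^{-1/(2k)}$. These ranges are disjoint for $k=2,4,8,\ldots$, and the loss in the $s$-th derivative detects every $k<s$.

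Several tools in the proofs are borrowed. Inverting a convolution by a finite Taylor series is the device of \cite{DH}; see also \cite{KRV}. Positive quadrature at scattered nodes is obtained by duality, as in \cite{MNW}. The local scales in Proposition \ref{smooth} follow ideas of \cite{Gl} and \cite{FP}, and those in Proposition \ref{rough} follow \cite{BS}. All results are asymptotic, and we have not tried to optimise the absolute constants.

\section{Technical results}

Given bandwidths that contain $E$, let $\Cone$ be the convex cone of the functions $\sum_i w_iK_{h_i}(\cdot-X_i)$ with $w_i\ge0$, where the sum runs over the groups of $E$. Put
\[
d_n(f)=\min\Big\{\|G^{(s)}-f^{(s)}\|_q:\ G\in\Cone,\ \int G=1\Big\}.
\]

\begin{mythm}\label{main}
(a) Assume (\ref{range}). There are a finite set $E\subset(0,1)$ and a number $\alpha'>\alpha$, depending only on $r,p,q,s$, such that for any bandwidths containing $E$,
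\[
\sup_{f\in\B}\Ex\, d_n(f)^2=O(n^{-2\alpha'}).
\]
If $s\ge2$, or $p\ge q$, or $r>1/p+1/q$, then one can take $|E|\le\log_2(s+1)+C_0$, where $C_0$ is an absolute constant.

(b) Let $s=0$, $q=2$ and $0<\delta<1/2$. Suppose that $f$ is supported in $[0,1]$ and has two bounded derivatives outside a finite set, where it may jump. There is a finite set $E$, depending only on $\delta$, such that $\Ex\, d_n(f)^2=O(n^{-1+\delta})$ for any bandwidths containing $E$.
\end{mythm}

\subsection{Reductions and two lemmas}

Below, $n$ is large, and the constants $c,C$ do not depend on $n$, on the sample, or on the choice of $f$ in the class considered.

Put $\nu=n^{-1}\log^3n$. Let $\Omega_n$ be the event that every interval of $f$-mass at least $\nu$ contains an observation from each group. Cut $[0,1]$ into cells of mass between $\nu/3$ and $\nu/2$. Every such interval contains a cell, up to a set of mass zero, so
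\[
P(\Omega_n^c)\le Cn\exp(-\tfrac19\log^2n).
\]
Since always $d_n(f)\le Cn^{s+1}$, it suffices to bound $d_n(f)$ on $\Omega_n$. We work on this event until the end of the proof of Theorem \ref{main}.

Write $\|u\|_*=\|u\|_1+\|u^{(s)}\|_q$. If $G\in\Cone$, then $|\int G-1|\le\|G-f\|_*$. Dividing $G$ by its integral and using $\|f^{(s)}\|_q\le C$, we get
\begin{equation}\label{normal}
d_n(f)\le C\|G-f\|_*\qquad\text{whenever } G\in\Cone \text{ and } \|G-f\|_*\le\tfrac12 .
\end{equation}
So the weights need not be standardised, and we can approximate $f$ piece by piece.

Call a smooth function $u\ge0$ \textit{tame at scale $\rho$} if
\begin{equation}\label{tame}
|u^{(k)}|\le C_{k,\vartheta}\,\rho^{-k}u^{1-\vartheta}\qquad\text{for all }k\ge0,\ 0<\vartheta<1 .
\end{equation}
The Gaussian density and the bump $\zeta(x)=e^{-1/(1-x^2)}1_{\{|x|<1\}}$ are tame at scale $1$. By Leibniz's rule, tameness is preserved under multiplication by a smooth $g$ that satisfies $0<g\le C$ and $|g^{(k)}|\le C_k\rho^{-k}g$ on the support of $u$.

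Call a positive function $\rho$ \textit{slowly varying} if $|y-x|\le c_1\rho(x)$ implies $C_1^{-1}\le\rho(y)/\rho(x)\le C_1$. The first lemma is the usual Whitney construction \citep[Section 1.4]{Ho}.

\begin{mylem}\label{whitney}
Let $\rho:\reals\to[1/n,C]$ be slowly varying and let $0<c\le c_1$. There are intervals $I_j=[x_j-c\rho(x_j),x_j+c\rho(x_j)]$ with bounded overlap and functions $\psi_j$ with $\sum_j\psi_j=1$, such that $\psi_j$ is supported in $I_j$ and tame at scale $\rho(x_j)$.
\end{mylem}

\begin{proof}
Take a maximal disjoint family among the intervals with centre $x$ and radius $c\rho(x)/(4C_1^2)$, and call the centres $x_j$. By maximality and slow variation, the middle halves of the $I_j$ cover $\reals$. Intervals $I_j$ that meet have comparable lengths, so disjointness of the original family bounds the overlap. Put $\zeta_j(x)=\zeta((x-x_j)/(c\rho(x_j)))$ and $\psi_j=\zeta_j/\sum_i\zeta_i$. The denominator is bounded above and below, and its $k$-th derivative is $O(\rho(x_j)^{-k})$ on $I_j$.
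\end{proof}

The second lemma shows that a tame piece is reproduced almost exactly by \textit{any} bandwidth lying well between its scale and the spacing of the data. This freedom is what lets a few bandwidths serve all scales.

\begin{mylem}\label{piece}
Fix $\kappa>0$. Let $u$ be tame at scale $\rho\le1$ and supported in an interval $I$ of length comparable to $\rho$. Suppose that, for some $e\in E$, the bandwidth $b=b_e$ satisfies $b\le n^{-\kappa}\rho$, and that every subinterval of $I$ of length $n^{-\kappa}b$ has $f$-mass at least $\nu$. Then some $G\in\Cone$ satisfies $\|G-u\|_*\le Cn^{-2}$.
\end{mylem}

\begin{proof}
Put $t=n^{-\kappa}$ and $w=tb$, and fix an integer $M\ge(s+3)/\kappa$. Let $a_0=1,a_1,\ldots$ be the coefficients of the reciprocal of the formal series $\sum_k(-z)^k\int y^kK(y)\,dy/k!$, and put
\[
u_b=\sum_{k<M}a_kb^ku^{(k)}.
\]
Expand each $K_b*u^{(k)}$ by Taylor's formula with integral remainder of order $M-k$. The terms of orders $1,\ldots,M-1$ in $b$ cancel, so
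\[
\|K_b*u_b-u\|_*\le Cb^M\|u^{(M)}\|_*\le Ct^Mn^s .
\]

Cut $I$ into cells of length between $Aw$ and $2Aw$, with a large constant $A$. Call a cell good if $u\ge t^M$ on it. By (\ref{tame}) with $\vartheta=1/(2M)$, we have $|u^{(k)}|\le Ct^{-1/2}\rho^{-k}u$ for $k\le M$ wherever $u\ge t^M$. On a good cell, therefore, $u_b=u(1+O(t^{1/2}))$ and $\log u$ varies by $o(1)$, so that $0<\max u_b\le2\min u_b$. On any other cell the same bound on $(\log u)'$ gives $u\le2t^M$, and then (\ref{tame}) gives $|u_b|\le Ct^M$.

Let $J$ be a good cell, and call the observations of the group of $e$ in $J$ its nodes. Every point of $J$ is within $w$ of a node. Suppose that a polynomial $Q$ of degree less than $M$ is nonnegative at the nodes and has $\max_J|Q|=1$. By equivalence of norms on polynomials, $\int_J|Q|\ge c|J|$ and $|Q'|\le C/|J|$ on $J$, whence $Q\ge-C/A$ on $J$. Thus, for large $A$,
\[
\int_JQu_b=\int_J|Q|u_b-2\int_JQ^-u_b\ge|J|\,(c-4C/A)\min_Ju_b>0 .
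\]
By Farkas' lemma, there is a nonnegative measure $\mu_J$ on the nodes with the same moments of order less than $M$ as $u_b1_J$. A Taylor expansion of $K_b$ now gives
\[
\|K_b*(\mu_J-u_b1_J)\|_*\le Cw^M\|K_b^{(M)}\|_*\int_Ju_b\le Ct^Mn^{s+1}|J| .
\]
Omitting the other cells costs at most $Ct^M\|K_b\|_*\le Ct^Mn^{s+1}$. Hence $G=\sum_JK_b*\mu_J$, summed over the good cells, has the required accuracy.
\end{proof}

\subsection{Smooth densities with arbitrary zeros}

We write $C^\beta$ for the usual H\"older space; for integer $\beta$ this means that $f^{(\beta-1)}$ is Lipschitz. The next proposition is the main step.

\begin{myprop}\label{smooth}
Let $s+2\le\beta\le3s+2$, $0<\theta\le3/4$ and $a=\theta(\beta-s)/(\beta+1)$. Put
\[
W(v)=\begin{cases}2v/(1+2v)&\text{if }\theta=3/4\text{ and }12<1/v<s/5,\\ v/\theta&\text{otherwise.}\end{cases}
\]
Suppose that
\begin{equation}\label{cover}
\text{for each }v\in\Big[\frac{\theta}{3s+3},\frac\theta3\Big]\text{ there is }e\in E\text{ with }v<e<W(v).
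\end{equation}
Then $d_n(f)\le Cn^{-a}$ on $\Omega_n$, uniformly over densities supported in $[0,1]$ that lie in a bounded subset of $C^\beta$.
\end{myprop}

\begin{proof}
Put $\lambda_0=\theta/(\beta+1)$, $\ell=n^{-\lambda_0}$ and $\varepsilon=\ell^{\beta-s}=n^{-a}$. Note that $\lambda_0\le\theta/3$ and $a\le2\theta/3$. We shall use three times the following consequence of Taylor's formula. If $t^\beta\le C\Gamma$ and $t^k|f^{(k)}(x)|\le C\Gamma$ for all $0\le k<\beta$, then for a small enough constant $c$,
\begin{equation}\label{taylor}
t^k|f^{(k)}(y)-f^{(k)}(x)|\le\Gamma/4\qquad\text{for }|y-x|\le ct,\ 0\le k<\beta .
\end{equation}

\textit{Step 1: lifting the zeros.} Define
\[
L(x)=\max\Big\{\ell,\ \max_{0\le k<\beta}|f^{(k)}(x)|^{1/(\beta-k)}\Big\}.
\]
Then $\ell\le L\le C$, and (\ref{taylor}) with $(t,\Gamma)=(L(x),L(x)^\beta)$ shows that $L$ is slowly varying. Let $\chi_i$, with centres $y_i$, be a partition of unity for $L$ from Lemma \ref{whitney}, and put $\eta=A\varepsilon\sum_iL(y_i)^s\chi_i$ with a constant $A$. Then
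\begin{equation}\label{floor}
\eta\asymp A\varepsilon L^s\ge A\ell^\beta,\qquad|\eta^{(k)}|\le C_k\eta L^{-k}.
\end{equation}
Let $\bar f$ be the convolution of $f$ with a smooth, compactly supported kernel of order greater than $\beta$, at bandwidth $\ell$. Then
\begin{equation}\label{moll}
|\bar f^{(k)}-f^{(k)}|\le C\ell^{\beta-k}\quad(k<\beta),\qquad|\bar f^{(k)}|\le C_k\ell^{\beta-k}\quad(k\ge\beta).
\end{equation}
Fix $A$ so large that $|\bar f-f|\le\eta/2$, and put $g=\bar f+\eta$. We obtain
\begin{equation}\label{lift}
f+\tfrac12\eta\le g\le f+\tfrac32\eta,\qquad\|g-f\|_\infty+\|g^{(s)}-f^{(s)}\|_\infty\le C\varepsilon .
\end{equation}

\textit{Step 2: cutting into tame pieces.} Define
\[
\rho(x)=\min\Big\{\ell,\ \min_{2\le k<\beta}\big(g(x)/|f^{(k)}(x)|\big)^{1/k}\Big\}.
\]
Since $g\ge c\ell^\beta\ge cn^{-3/4}$, we have $\rho\ge1/n$. At each $x$ we have $\rho^\beta\le Cg$, and $\rho^k|f^{(k)}|\le g$ for $k=0$ and for $2\le k<\beta$. Nonnegativity supplies the missing order: from
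\[
0\le f(x\pm\rho(x))\le\pm\rho(x)f'(x)+Cg(x)
\]
we get $\rho|f'|\le Cg$. Together with (\ref{floor}), (\ref{moll}) and $\rho\le\ell\le L$, this gives
\begin{equation}\label{gder}
|g^{(k)}|\le C_k\rho^{-k}g\qquad\text{for all }k .
\end{equation}

Apply (\ref{taylor}) with $(t,\Gamma)=(\rho(x),g(x))$, and let $|y-x|\le c\rho(x)$. As $\eta(y)=\eta(x)(1+O(c))$, (\ref{lift}) gives $g(y)\asymp g(x)$, and hence $\rho(y)\ge\rho(x)/C$. Also $\rho(y)\le C\rho(x)$. This is trivial if $\rho(x)=\ell$, and otherwise the derivative that attains the minimum at $x$ keeps three quarters of its size at $y$. So $\rho$ is slowly varying. Take $x_j,I_j,\psi_j$ from Lemma \ref{whitney} for $\rho$, with $c$ small. By (\ref{gder}), $\psi_jg$ is tame at scale $\rho(x_j)$.

Discard the indices $j$ with $L(x_j)=\ell$. For these, $g(x_j)\asymp\ell^\beta$ and $\rho(x_j)\asymp\ell$, so $\psi_jg$ and its $s$-th derivative are $O(\varepsilon)$. The remaining centres lie in $[0,1]$, and there are $O(n)$ of them. By (\ref{lift}) and bounded overlap,
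\begin{equation}\label{kept}
\Big\|f-\sum_{j\text{ kept}}\psi_jg\Big\|_*\le C\varepsilon .
\end{equation}

\textit{Step 3: gaps in the sample.} Fix a kept index and write $x=x_j$, $\rho=\rho(x)$. Define $k$ and $\Gamma$ as follows.
\begin{itemize}
\item[(A)] If $\rho=\ell$, let $\Gamma$ be the largest of the numbers $\ell^k|f^{(k)}(x)|$, $0\le k<\beta$, and let $k$ attain it. Then $\Gamma>\ell^\beta$, because $L(x)>\ell$.
\item[(B)] If $\rho<\ell$, let $k\ge2$ attain the minimum defining $\rho$, and let $\Gamma=g(x)=\rho^k|f^{(k)}(x)|$.
\end{itemize}
In both cases (\ref{taylor}) gives $|f^{(k)}|\ge\frac34\Gamma\rho^{-k}$ on $I_j$. Integrate $f^{(k)}$ against a rescaled copy of $\zeta$, integrate by parts $k$ times, and use $f\ge0$. It follows that every subinterval of $I_j$ of length $w$ has mass at least $c\Gamma\rho^{-k}w^{k+1}$. Write $\rho=n^{-v}$ and $\Gamma=n^{-\gamma}$. The mass is at least $\nu$ once $w\ge Cn^{-\omega}\log^3n$, where
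\[
\omega=v+\frac{1-\gamma-v}{k+1}.
\]

\textit{Step 4: finding a bandwidth.} We claim that $\lambda_0\le v\le\theta/3$ and $\omega\ge W(v)$. Here and in the proof of the claim, inequalities between exponents hold up to uniform terms $O(1/\log n)$.

In case (A), $v=\lambda_0$, and both $\gamma+v$ and $(k+1)v$ are at most $(\beta+1)\lambda_0=\theta$.

In case (B), $v>\lambda_0$. Write $L(x)=n^{-\lambda}$ and $\lambda=\tau\lambda_0$, so that $0\le\tau\le1$. From $c\varepsilon L(x)^s\le\Gamma\le\rho^kL(x)^{\beta-k}$ we get
\begin{equation}\label{expo}
kv+(\beta-k)\lambda\le\gamma\le a+s\lambda=\beta\lambda+(1-\tau)a .
\end{equation}
Thus $k(v-\lambda)\le(1-\tau)a$. Since $k\ge2$, we have $v\le\lambda+(1-\tau)a/2\le\theta/3$, and
\[
(k+1)v\le\gamma+v\le\tau\theta+\tfrac32(1-\tau)a\le\theta .
\]
So in both cases $\omega\ge v+(1-\theta)v/\theta=v/\theta$.

Now let $\theta=3/4$ and $12<1/v<s/5$. Then $v>\lambda_0$, so we are in case (B), and $k\le\theta/v\le\beta/6$. By (\ref{expo}) and $a\le1/2$,
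\begin{align*}
(1+2v)\gamma+(1-2v)kv&\le2(1-\tau)a+\beta\lambda\,(1+2v+k/\beta)\\
&\le(1-\tau)+\tfrac34\tau\cdot\tfrac43=1 .
\end{align*}
This inequality is equivalent to $\omega\ge2v/(1+2v)$, and the claim follows.

The function $W$ is lower semicontinuous. By (\ref{cover}) and compactness, there is $\kappa>0$ such that every $v$ in a neighbourhood of $[\theta/(3s+3),\theta/3]$ satisfies $v+2\kappa<e<W(v)-2\kappa$ for some $e\in E$. Since $\lambda_0\ge\theta/(3s+3)$, Lemma \ref{piece} applies to every kept piece. The errors add up to $O(1/n)$, and (\ref{kept}) and (\ref{normal}) complete the proof.
\end{proof}

\subsection{Rough densities}

In this subsection $s\in\{0,1\}$, and $f$ is a density supported in $[0,1]$ with $\|f\|_\infty+\|f^{(s)}\|_q\le C$. Put
\[
D(x,t)=\min_{Q\text{ affine}}\Big\{\|f-Q\|_{L_\infty[x-t,x+t]}+t^{1-1/q}\|f'-Q'\|_{L_q[x-t,x+t]}\Big\},
\]
where the second term is omitted if $s=0$, and
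\[
\rho_0(x)=\sup\{0<t\le1:\ D(x,t)\le(nt)^{-2/3}\}.
\]
Since $D$ increases with the interval $[x-t,x+t]$, the function $\rho_0$ is $1$-Lipschitz.

\begin{myprop}\label{rough}
Let $0<\delta<1$, $t_1=n^{-1+\delta}$, $\rho=\max(\rho_0,t_1)$ and
\[
E=\{1-(3/4)^i:\ i\ge1,\ (3/4)^i\ge\delta/2\}.
\]
If $\rho_0\ge t_1$ everywhere, then on $\Omega_n$ some $G\in\Cone$ satisfies
\[
\|G-f\|_*\le C\|(n\rho)^{-2/3}\rho^{-s}\|_{L_q[-1,2]}+C/n .
\]
If $s=0$ and $q=2$, this holds without the assumption on $\rho_0$ after adding $C|\{\rho_0\le2t_1\}|^{1/2}$ to the right side.
\end{myprop}

\begin{proof}
Apply Lemma \ref{whitney} to $\rho$ with $c=1/4$, and write $\rho_j=\rho(x_j)$. Only the $O(n)$ intervals $I_j$ that meet $[0,1]$ matter.

Suppose that $\rho_0(x_j)\ge t_1$. Let $Q$ attain $D(x_j,\rho_j/2)$, which is at most $\delta_j=(n\rho_j/2)^{-2/3}$. Since $Q\ge-\delta_j$ at $x_j\pm\rho_j/2$, we have $|Q'|\rho_j/2\le Q(x_j)+\delta_j$. Put $u_j=0$ if $Q(x_j)\le5\delta_j$, and $u_j=\psi_jQ$ otherwise. In both cases
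\[
\|(\psi_jf-u_j)^{(k)}\|_q\le C\delta_j\rho_j^{1/q-k},\qquad k\in\{0,s\}.
\]
By bounded overlap, these errors add up to the first term of the stated bound.

If $u_j\ne0$, then on $I_j$ we have $Q\ge(Q(x_j)-\delta_j)/2\ge2\delta_j$ and $|Q'|\le CQ/\rho_j$. So $u_j$ is tame at scale $\rho_j$, and $f\ge\delta_j$ on $I_j$. Write $n\rho_j=n^z$, with $\delta\le z\le1$. The first power $(3/4)^i$ not exceeding $0.95z$ is at least $0.71z$. Hence Lemma \ref{piece} applies to $u_j$ with $e=1-(3/4)^i$ and $\kappa=\delta/30$. These approximations cost $O(1/n)$ in total.

Finally, if $\rho_0(x_j)<t_1$, put $u_j=0$. The sum of the corresponding $\psi_jf$ is bounded and supported in $\{\rho_0\le2t_1\}$.
\end{proof}

\subsection{Matching wavelets}

\begin{proof}[Proof of Theorem \ref{main}]
We use three standard facts about $f\in\B$ \citep{Tr}. It is bounded in $C^\beta$ for $\beta<\sigma$. It is bounded in $B^{r'}_{q,\infty}$, where for $q<p$ we use the compact support. It has a Littlewood--Paley decomposition $f=\sum_{j\ge0}f_j$ with $\|f_j^{(k)}\|_p\le C_k2^{j(k-r)}$. For part (a) we distinguish three cases.

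\textit{Case 1: $\sigma>s+2$.} Apply Proposition \ref{smooth} with $\theta=3/4$. If $\sigma>3s+2$, take $\beta=3s+2$, which gives $a=1/2>\alpha$. Otherwise take $\beta$ slightly below $\sigma$. Then again $a>\alpha$, because $r\le\sigma+1$ and so
\[
\alpha\le\frac{\sigma+1-s}{2\sigma+3}<\frac34\cdot\frac{\sigma-s}{\sigma+1}.
\]
Let $E$ consist of the reciprocals of
\begin{itemize}
\item the numbers $3+2^j\le s$ with $j\ge1$, and
\item the powers of $5/4$ in $[3,12]\cup[\max(3,s/7),\,4s+4]$.
\end{itemize}
The first list has at most $\log_2(s+1)$ members, and the length of the second is bounded by an absolute constant. To check (\ref{cover}), put $y=1/v\in[4,4s+4]$. If $12<y<s/5$, the largest number $3+2^j$ below $y$ exceeds $1+y/2=1/W(v)$. Otherwise the interval $(3y/4,y)$ contains a power of $5/4$, and this power is in the second list.

\textit{Case 2: $\sigma\le s+2$, and $p\ge q$ or $\sigma>1/q$.} Here one bandwidth $b$ suffices. The observations of its group cut $[0,1]$ into intervals of mass less than $\nu$. Move the mass of each interval to an observation at one of its ends. This gives a probability measure $\mu$ whose distribution function differs from that of $f$ by at most $\nu$, and only on $[0,1]$. Integration by parts gives
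\[
\|K_b^{(s)}*(\mu-f)\|_q\le\nu\|K_b^{(s+1)}\|_1\le C\nu b^{-s-1}.
\]
Since $K$ has mean zero, $\|K_b*f^{(s)}-f^{(s)}\|_q\le Cb^\xi$ for every $0<\xi<\min(2,r'-s)$. With $E=\{1/(\xi+s+1)\}$ we obtain every exponent below
\[
\min\Big\{\frac2{s+3},\ \frac{r'-s}{r'+1}\Big\}.
\]
As $r\le s+3$, we have $\alpha\le3/(2s+7)<2/(s+3)$. If $p\ge q$, the second entry is $(r-s)/(r+1)>\alpha$. If $p<q$, it exceeds $\alpha$ because $r'=\sigma+1/q<2\sigma$.

\textit{Case 3: $p<q$ and $\sigma\le1/q$.} Then $s<r\le1/p+1/q<2$, so no bound on $|E|$ is claimed, and Proposition \ref{rough} is available. We first show that
\begin{equation}\label{osc}
\|D(\cdot,t)\|_p\le Ct^r,\qquad0<t\le2 .
\end{equation}
The quantity $D$ is a seminorm in $f$, so we may treat each $f_j$ separately. If $2^jt\le1$, the tangent line at $x$ gives the bound $Ct\int_{x-t}^{x+t}|f_j''|$, whose norm in $L_p(dx)$ is at most $Ct^r(2^jt)^{2-r}$. If $2^jt>1$, take $Q=0$ and use the Sobolev inequality
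\[
\|u\|_{L_{q_1}(J)}\le C2^{j(1/p-1/q_1)}\big(\|u\|_{L_p(J)}+2^{-j}\|u'\|_{L_p(J)}\big),
\]
valid for $q_1\ge p$ and $|J|\ge2^{-j}$. The first term of $D$ then has $L_p$ norm at most $Ct^r(2^jt)^{-\sigma}$. When $s=1$, the second has $L_p$ norm at most $Ct^r(2^jt)^{1-r'}$, and $r'>1$. Summing over $j$ proves (\ref{osc}).

Since $D(x,t)\le D(y,2t)$ for $|y-x|\le t$, (\ref{osc}) implies $D(x,t)\le Ct^\sigma$. Hence $\rho_0\ge t_*:=cn^{-1/(1+3\sigma/2)}$, and we choose $\delta$ so small that $t_1\le t_*$. By Markov's inequality, $|\{\rho<t\}|\le C((nt)^{2/3}t^r)^p$ for $t\le1$. So the set $\{t/2\le\rho<t\}$ contributes at most
\[
C(nt)^{-2/3}t^{-s}\min\{1,(nt)^{2/3}t^r\}^{p/q}
\]
to the norm in Proposition \ref{rough}. This expression is a power of $t$ on each side of $t_0=n^{-1/(1+3r/2)}$, and it decreases for $t\ge t_0$. Its maximum over $t\ge t_*$ is therefore attained at $t_0$ or $t_*$. Summing over dyadic $t$ and using (\ref{normal}),
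\[
d_n(f)\le C\big(t_0^{\,r-s}+t_*^{\,\sigma+1/q-s}\big)\log n+C/n .
\]
The exponents here are those in the definition of $\alpha$ with $2$ replaced by $3/2$, so they exceed $\alpha$. This proves (a).

For (b), let $\Delta(x)$ be the distance from $x$ to the exceptional set. For $t<\Delta(x)$ we have $D(x,t)\le Ct^2$, so $\rho_0\ge\min(\Delta,cn^{-1/4})$. Hence $|\{\rho_0\le2t_1\}|\le Ct_1$, and
\[
\int_{-1}^2(n\rho)^{-4/3}\le\frac Cn+C\int_0^\infty\big(n\max(x,t_1)\big)^{-4/3}dx\le\frac Cn .
\]
Proposition \ref{rough} and (\ref{normal}) give $d_n(f)^2\le Ct_1$.
\end{proof}

\begin{mycor}\label{transfer}
Assume (\ref{range}), let the bandwidths contain the set $E$ of Theorem \ref{main}(a), and choose the weights by (\ref{fit}). Then (\ref{speed}) holds for every pilot. In particular:
\begin{itemize}
\item[(i)] With the minimal scheme and a suitable pilot, the maximal risk on $\B$ is at most $(2+o(1))\Risk_n$. For $q=2$ it is $(1+o(1))\Risk_n$.
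\item[(ii)] With the dyadic scheme, the same estimator satisfies (\ref{speed}) on every ball allowed by (\ref{range}) for the given $s$ and $q$. It therefore inherits the adaptivity of its pilot on these balls.
\end{itemize}
\end{mycor}

\begin{proof}
By (\ref{oracle}) and Theorem \ref{main}, we only need the classical bound $\Risk_n\ge cn^{-\alpha}$, which we recall. Take a smooth density in $\B(r,p,R/2)$, an interval on which it is bounded below, and a smooth, compactly supported $\varphi\ne0$ with integral zero. Perturb the density on that interval by $cw^\sigma\varphi((x-x_0)/w)$, with $w=n^{-1/(2\sigma+1)}$. Le Cam's method gives $\Risk_n\ge cw^{\sigma+1/q-s}$. Next perturb it by about $1/w$ disjoint translates of $\pm cw^r\varphi(x/w)$, with $w=n^{-1/(2r+1)}$. Assouad's lemma, applied to the loss in $L_1[0,1]$, gives $\Risk_n\ge cw^{r-s}$. See \citet[Chapter 2]{Ts} for both methods.
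\end{proof}

Theorem \ref{main}(b) gives a similar conclusion for densities with jumps, the situation emphasised by \cite{HP}. Under its assumptions, if the mean integrated squared error of the pilot is of larger order than $n^{-1+\delta}$, then by (\ref{oracle}) that of the tilted estimator is at most $1+o(1)$ times as large.

\subsection{The number of bandwidths}

From now on $K$ is also assumed to be tame at scale $1$, as are the Gaussian density and the normalised bump $\zeta$. Weights and bandwidths may depend on the data in any way.

\begin{mythm}\label{lower}
Let $K$ be tame and let $1\le m<\log_2s$. There is $\delta>0$, depending only on $s$, with the following property. For all $r,p,q$ satisfying (\ref{range}) and all large $R$ and $n$, every estimator (\ref{est}) that uses $m$ bandwidths satisfies
\[
\sup_{f\in\B}\Risk(\hat f_n^{(s)},f)\ge\tfrac12n^{-1/2+\delta}.
\]
For large $r$, this exceeds $\Risk_n$ by a power of $n$.
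\end{mythm}

The proof rests on a lemma about a single zero.

\begin{mylem}\label{zero}
Let $K$ be tame. Fix an even $k$ with $2\le k<s$, numbers $0\le t<a\le1/2$, and $\delta>0$. Let $f$, which may depend on $n$, be a smooth density supported in $[0,1]$ that equals $n^{-t}(x-z)^k$ on a fixed neighbourhood of $z\in(0,1)$. With probability tending to one, every $G$ of the form (\ref{est}) with $\|G^{(s)}-f^{(s)}\|_q\le n^{-a}$ gives positive weight to a bandwidth $n^{-e}$ with
\begin{equation}\label{window}
\frac{a-t}k-\delta\le e\le\frac{1-t}{k+1}+\delta .
\end{equation}
\end{mylem}

\begin{proof}
Put $u=G-f$, and let $Q$ be its Taylor polynomial of degree $s-1$ at $0$. On a fixed interval $[-A,A]\supset[0,1]$, the derivatives of $u-Q$ of orders $0,\ldots,s-1$ are $O(n^{-a})$. Since $\int u=0$ and $u\ge0$ outside $[0,1]$, we have $\int|u|\le2\int_0^1|u|$. Hence
\[
\int_{-A}^A|Q|\le2\int_0^1|Q|+C_An^{-a}\le\frac{C_s}A\int_{-A}^A|Q|+C_An^{-a},
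\]
where the last step uses equivalence of norms on polynomials. Taking $A\ge2C_s$ shows that the coefficients of $Q$ are $O(n^{-a})$. Therefore
\begin{equation}\label{atzero}
G(z)\le Cn^{-a},\qquad G^{(k)}(z)=(k!+o(1))\,n^{-t}.
\end{equation}

Put $H=n^{-(a-t)/k+\delta}$. By tameness and Jensen's inequality, the terms with $h_i\ge H$ contribute to $G^{(k)}(z)$ at most
\[
CH^{-k-\vartheta}\sum_ip_{i,n}K_{h_i}(z-X_i)^{1-\vartheta}\le CH^{-k-\vartheta}G(z)^{1-\vartheta}\le Cn^{-t-k\delta}(n^a/H)^\vartheta
\]
in absolute value. This is $o(n^{-t})$ for small $\vartheta$.

Put $w=n^{-(1-t)/(k+1)-\delta/2}$. The expected number of observations within $w$ of $z$ is $O(n^{1-t}w^{k+1})=o(1)$. When there are none, the terms with $h_i\le wn^{-\delta/2}$ contribute $O(1/n)$, because $K^{(k)}$ decreases faster than any power. By (\ref{atzero}), some term of positive weight has $wn^{-\delta/2}<h_i<H$.
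\end{proof}

Any finite list of such zeros can be placed in one density. Multiply each $n^{-t}(x-z)^k$ by a fixed smooth cutoff, with disjoint supports in $[0,1]$, and add a multiple of one more disjoint bump to make the integral equal to one. All derivatives are bounded uniformly in $n$, so this density belongs to $\B(r,p,R)$ for large $R$.

\begin{proof}[Proof of Theorem \ref{lower}]
Put $a=1/2-\delta$. Since $2^m<s$, we may take a density with the $m+1$ zeros
\[
(k,t)=(2,0),\ (4,0),\ \ldots,\ (2^m,0),\ (2^m,a-\delta).
\]
As $\delta\to0$, the corresponding intervals (\ref{window}) tend to
\[
\Big[\frac1{2^{j+1}},\frac1{2^j+1}\Big],\quad1\le j\le m,\qquad\text{and}\qquad\Big[0,\frac1{2^{m+1}+2}\Big],
\]
which are pairwise disjoint. Fix $\delta$ so small that the intervals (\ref{window}) are disjoint too, for every $m<\log_2s$. By Lemma \ref{zero}, with probability tending to one, no function of the form (\ref{est}) using $m$ bandwidths has error at most $n^{-a}$. This proves the lower bound.

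For $s<\beta<\sigma$, an ordinary kernel estimator of higher order has risk $O((n^{-1}\log n)^{(\beta-s)/(2\beta+1)})$ on $\B$, by the standard bias and variance bounds in the supremum norm \citep[see][Section 5.1]{GN}. This exponent can be made arbitrarily close to $1/2$ by taking $r$ large, which proves the last assertion.
\end{proof}

Finally, fix $q$. Let $a(s,m)$ be the supremum of the numbers $a$ such that, for some $r$ and every $R$, an estimator (\ref{est}) using $m$ bandwidths has maximal risk $O(n^{-a})$ on $\B(r,\infty,R)$. For unrestricted estimators the corresponding supremum is $1/2$.

\begin{mythm}\label{trade}
Let $K$ be tame. For all $s,m\ge1$ and $1\le q\le\infty$,
\[
\tfrac13\,s^{-1/m}\le a(s,m)\le3\,s^{-1/m}.
\]
\end{mythm}

\begin{proof}
Let $0<\theta<\frac12s^{-1/m}$. Then $\theta^{-m}>s+1$, so $[\theta/(3s+3),\theta/3]$ is covered by $m$ intervals $(\theta e,e)$ with $e\in(0,1)$. This is condition (\ref{cover}). Proposition \ref{smooth} with $\beta=3s+2$ gives $d_n(f)\le Cn^{-2\theta/3}$ on $\Omega_n$. For large $r$ there is a pilot with smaller risk, so (\ref{oracle}) yields $a(s,m)\ge2\theta/3$. This proves the lower bound.

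If $s\le2^{m+1}$, then $a(s,m)\le1/2\le3s^{-1/m}$. Otherwise let $N\ge2$ be the largest integer with $2N^m<s$. Use Lemma \ref{zero} with $a=1/N$, $t=0$ and $k=2N^j$ for $0\le j\le m$. The $m+1$ intervals $[a/k,1/(k+1)]$ are pairwise disjoint. So, with probability tending to one, error $n^{-1/N}$ cannot be reached with $m$ bandwidths. Hence
\[
a(s,m)\le\frac1N\le\frac3{2(N+1)}\le\frac32\Big(\frac2s\Big)^{1/m}\le3s^{-1/m}.\qedhere
\]
\end{proof}

\end{document}
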